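# Modal Logics for Partially Ordered Possibility: The Cost of Inaccessible Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier's logic of qualitative possibility has one modality for the worlds at least as possible as the present one, and another for the remaining, inaccessible, worlds. We show that satisfiability in this language is decidable, in nondeterministic exponential time, over every class of preorders defined by finitely many universal first-order postulates. We also classify all languages whose modalities are given by Boolean combinations of the ordering, its converse and identity. Up to reversal of the ordering, exactly one maximal language is decidable over all these classes: Boutilier's, refined to separate ties from strict improvements. Decidability extends to classes of preorders that are defined by a modal formula and closed under substructures. Without this closure it can fail. There is a decidable, locally tabular extension of S4 over whose frames the bimodal language has no recursive axiomatization.

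## 1 Introduction

Boutilier (1992) represented comparative possibility, belief, only knowing and default conditionals in a single logic, CO. Its models are totally preordered sets of worlds. Its language has the usual $\Box$ and Humberstone's (1983) operator $\overleftarrow\Box$ for truth at inaccessible worlds. Boutilier stressed that the second operator requires no new semantic structure, and proposed studying weaker possibilistic semantics in which worlds may be incomparable.

There are many such semantics. Interval-valued degrees of possibility give interval orders, thresholds of discrimination give semiorders, and agreement among $k$ sources gives intersections of $k$ total preorders. Each is described by universal postulates. We ask which modal languages remain decidable *whatever* postulates are adopted.

Over arbitrary frames, a universal postulate can make even $\Box$ undecidable (Hemaspaandra and Schnoor 2008; Michaliszyn, Otop and Kieroński 2015), and no algorithm recognizes the postulates that do so (Michaliszyn 2026a). The closest earlier result is due to Michaliszyn and Otop (2013): for $\Box$ alone, satisfiability and finite satisfiability over any universally defined class of *transitive* frames are in NExpTime. Inaccessibility is not covered by this theorem. In a partial order it need not be transitive, and between two antichains it can be any bipartite graph.

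Richer languages have been treated over particular classes. Lutz and Sattler (2000) study complemented relations together with transitive ones, and Wolter (1997) studies the tense extensions of cofinal subframe logics. Over the class of all preorders, the whole of two-variable logic is decidable (Michaliszyn 2026b). These results do not allow arbitrary universal postulates.

We answer the question for all modalities given by Boolean combinations of the ordering, its converse and identity. Inaccessibility turns out to preserve the NExpTime bound, even when the postulates are part of the input and use auxiliary relations. Once ties are accounted for, adding any further modality of this kind destroys decidability for some postulate.

Section 2 states this classification, and Sections 3 and 4 prove its two halves. Section 5 considers orderings described by modal axioms, where inaccessibility can raise a decidable logic to the level of second-order logic. There we also repair a gap in the axioms of CO.

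## 2 A Modal Representation of Partial Possibility

### 2.1 Languages

Unless we say otherwise, a *frame* is a nonempty set $W$ with a reflexive, transitive relation $\le$. We read $x\le y$ as "$y$ is at least as possible as $x$." A *model* adds a valuation of the propositional letters. A *cluster* is an equivalence class of the relation $x\le y\le x$.

Every pair of worlds stands in exactly one of five *basic relations*: $x=y$; $x\approx y$ (distinct, but in one cluster); $x<y$; $x>y$; and $x\parallel y$ (incomparable).

**Definition** A *comparison* is a union $S$ of basic relations. The formula $\langle S\rangle A$ is true at $x$ iff $A$ is true at some $y$ with $xSy$, and $[S]A$ abbreviates $\neg\langle S\rangle\neg A$. A *language* is a set $\Lambda$ of comparisons. Its formulae are built from letters by Boolean connectives and the operators $\langle S\rangle$ for $S\in\Lambda$.

Boutilier's language is $\{\le,\not\le\}$, with $\Box=[\le]$ and $\overleftarrow\Box=[\not\le]$. Truth at all worlds is expressed by $\overleftrightarrow\Box A=\Box A\wedge\overleftarrow\Box A$. The dual operators are $\Diamond$, $\overleftarrow\Diamond$ and $\overleftrightarrow\Diamond$. For instance, $\overleftrightarrow\Box(B\supset\Diamond A)$ says that $A$ is at least as possible as $B$. We shall work in the slightly richer language
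$$\mathbf L^+=\{<,\ \approx,\ \not\le\}.$$

**Definition** A comparison *looks up* if it contains exactly one of $<$ and $\parallel$. It *looks down* if it contains exactly one of $>$ and $\parallel$. A language is *one-sided* if none of its members looks down, or none looks up.

The relation $\not\le$ is the union of $>$ and $\parallel$, so it does not look down. The comparisons that do not look down are precisely the unions of $=$, $\approx$, $<$ and $\not\le$. Hence, after reversing the ordering if necessary, every one-sided language translates into $\mathbf L^+$. The number of distinct subformulae grows only linearly.

### 2.2 Postulates

**Definition** A *pure postulate* is a sentence $\forall x_1\dots x_r\,\psi$, where $\psi$ is quantifier-free and uses only $\le$ and $=$. In a general *postulate*, $\psi$ may also contain:

- propositional letters, read as unary predicates;
- auxiliary relation symbols of any arity;
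- numerical comparisons $\kappa_i(x)\le\kappa_j(y)$, where the $\kappa_i$ are *rankings*, that is, auxiliary functions from $W$ to $\mathbb N$.

A model satisfies a postulate if some interpretation of the auxiliary relations and rankings makes it true.

**Example** Connectedness, which defines the CO-models, is a pure postulate. So are a bound on the size of antichains and the interval order condition
$$x<y\ \wedge\ x'<y'\ \supset\ x<y'\ \vee\ x'<y.$$
With $k$ auxiliary relations we can say that $\le$ is an intersection of $k$ total preorders.

Our main results are the following.

**Theorem 1** *Let $\Lambda$ be one-sided. Given a $\Lambda$-formula $\varphi$ and a postulate $\theta$, it is decidable in NExpTime whether $\varphi$ is true at some world of a model of $\theta$. The same holds for finite models. For Boutilier's language, with $\theta$ part of the input, both problems are NExpTime-complete.*

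**Theorem 2** *Suppose $\Lambda$ is not one-sided. There is a fixed pure postulate over whose frames satisfiability and finite satisfiability of $\Lambda$-formulae are undecidable. Its frames are partial orders with no chain of four worlds.*

## 3 One-Sided Languages

Postulates are inherited by submodels, so we look for simple submodels. Finite ones will not suffice: over total preorders, $\overleftrightarrow\Box\overleftarrow\Diamond\top$ has only infinite models.

Fix sets $P_1,\dots,P_n\subseteq W$. Call $X\subseteq W$ *$S$-closed* if, for each $i$, every $x\in X$ with an $S$-successor in $P_i$ has one in $P_i\cap X$. Call $X$ *closed* if it is $S$-closed for each $S\in\mathbf L^+$.

For $H\subseteq\mathbb N$, let $[H]^d$ be the set of strictly increasing $d$-tuples from $H$. If $F$ is a set of functions from $[\mathbb N]^d$ to $W$, put
$$F[H]=\{f(\bar k):f\in F,\ \bar k\in[H]^d\}.$$

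**Theorem 3** *Let $(W,\le)$ be a countable frame, $w\in W$, $P_1,\dots,P_n\subseteq W$ and $d=(n+1)(2n+1)$. There is a set $F$ of $2^{O(n^3)}$ functions from $[\mathbb N]^d$ to $W$, including the constant function $w$, such that $F[H]$ is closed for every infinite $H\subseteq\mathbb N$. If $W$ is finite, the functions can all be taken constant.*

We organize the proof using *selection trees*. Each node of such a tree carries a world. Each edge has a *label*, and may also have an *index* in $\mathbb N$. Distinct edges from one node differ in label or in index.

A node is *kept by $H$* if the indices on its path from the root lie in $H$ and strictly increase. We write $T[H]$ for the set of worlds at the kept nodes of $T$. Two facts will be used throughout.

- A child attached by an unindexed edge is kept whenever its parent is.
- If $v$ is kept by an infinite $H$, then its kept descendants are those kept, in the subtree rooted at $v$, by an infinite final segment of $H$.

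### 3.1 Accessible Worlds

The first step is a selection argument in the tradition of Fine (1985) and Michaliszyn and Otop (2013).

**Lemma 4** *For each $x\in W$ there is a selection tree $U(x)$ of height at most $2n$, with labels in $\{1,\dots,n\}$, such that its root carries $x$, all its worlds are $\ge x$, and $U(x)[H]$ is $<$-closed for every infinite $H$. If $W$ is finite, no indices are needed.*

**Proof** Let $u(x)$ be the set of $i$ such that $x<y$ for some $y\in P_i$. If $x\le y$, then $u(y)\subseteq u(x)$. We construct a tree of height at most $2|u(x)|$ by induction on $|u(x)|$. If $u(x)$ is empty, one node suffices.

Let $E=\{y\ge x:u(y)=u(x)\}$. For $y\in E$, put
$$D(y)=\{j:\ y<z\text{ for some }z\in P_j\setminus E\}.$$
This set can only shrink as $y$ increases. Choose $x'\in E$ with $D=D(x')$ minimal, and let $E'=\{y\in E:y\ge x'\}$. Then $D(y)=D$ throughout $E'$.

Put $I=u(x)\setminus D$. For $i\in I$, every $y\in E'$ has a $<$-successor in $P_i$, and that successor lies in $E'$ because $i\notin D(y)$. We can therefore choose worlds
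$$y_{k,i}\in P_i\cap E'\qquad(k\in\mathbb N,\ i\in I)$$
that lie strictly above $x'$ and strictly increase in the lexicographic order of $(k,i)$. If $W$ is finite, this shows that $I$ is empty.

Make $y_{k,i}$ a child of the root, with label $i$ and index $k$. Next, for each $j\in D$, give the root and each of these children a further child, with label $j$ and no index. It carries a world $z\in P_j\setminus E$ strictly above that of its parent. Since $u(z)\subsetneq u(x)$, we may attach $U(z)$ there.

Let $H$ be infinite. The attached trees are $<$-closed by induction. The root and each kept $y_{k,i}$ need successors in $P_j$ for $j\in D\cup I$. For $j\in D$ they have a suitable child. For $j\in I$, any $y_{l,j}$ with $l\in H$ sufficiently large will serve. ∎

### 3.2 Inaccessible Worlds

Repeatedly choosing inaccessible witnesses could produce paths of unbounded length. We prevent this by ordering the sets $P_i$ themselves.

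**Proof of Theorem 3** Empty sets $P_i$ may be ignored. Write $i\lhd j$ if every two worlds of $P_j$, not necessarily distinct, have a common lower bound in $P_i$. This relation is transitive. Let $J$ be the set of $j$ for which $j\lhd j$ fails.

Whenever $i\lhd j$ fails, fix two worlds of $P_j$ with no common lower bound in $P_i$. Call these worlds *seeds*. There are at most $2n^2$ seeds, and they have the following property.

> **(A)** If $i\lhd j$ fails and $z\le y$ for some $z\in P_i$, then $y\not\le s$ for some seed $s\in P_j$.

If $j\notin J$, then $P_j$ is countable and directed downwards. So it contains a sequence $p_{j,0}\ge p_{j,1}\ge\cdots$ such that each member of $P_j$ is $\ge$ some term. Transitivity gives a second property.

> **(B)** If $j\notin J$ and $y\not\le z$ for some $z\in P_j$, then $y\not\le p_{j,k}$ for all sufficiently large $k$.

For $i\in J$, let $J_i=\{j\in J:i\lhd j\}$. Let $K$ range over $J$ and the sets $J_i$. If $j\in K$, then $J_j\subsetneq K$, since $\lhd$ is transitive and $j\notin J_j$.

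Define trees $V(x,K)$ by induction on $|K|$. Begin with $U(x)$. Consider each node of $U(x)$, carrying a world $y$, and each $j\in K$ for which some $z\in P_j$ satisfies $y\not\le z$. Give the node a child carrying such a $z$, with a new label $j'$ and no index, and attach $V(z,J_j)$ there. The resulting tree has height less than $(|K|+1)(2n+1)$.

Now form a tree $T$ whose root carries $w$. The root has unindexed children carrying $w$ and each seed, all with different labels. For each $j\notin J$ it also has children carrying the $p_{j,k}$, with a label reserved for $j$ and index $k$. At each child, carrying $x$, attach $V(x,J)$. The height of $T$ is at most $d$.

Let $H$ be infinite. Each world $y$ of $T[H]$ occurs at a kept node in the initial part $U(z)$ of some copy of $V(z,K)$. Lemma 4 supplies its $<$-successors. Suppose $y$ has a $\not\le$-successor in $P_j$.

- If $j\notin J$, then (B) supplies one of the form $p_{j,k}$ with $k\in H$.
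- If $j\in K$, the child labelled $j'$ supplies one.
- Otherwise $K=J_i$ for some $i$ with $z\in P_i$, and $i\lhd j$ fails. Since $z\le y$, (A) supplies a seed.

Thus $T[H]$ is $<$-closed and $\not\le$-closed.

To handle $\approx$, fix in each cluster $C$ a set of at most $2n$ representatives that includes $\min(2,|C\cap P_i|)$ members of each $P_i$. Give each node of $T$ unindexed leaves, with new labels, carrying the representatives of its cluster. These supply all required $\approx$-successors, including those of the new leaves. A new leaf has the same $<$-successors and $\not\le$-successors as its parent. So, for the enlarged tree, $T[H]$ is closed.

The *shape* of a node is the sequence of labels on its path, together with a record of which edges are indexed. There are $O(n^2)$ labels and the height is $O(n^2)$, so there are $2^{O(n^3)}$ shapes. For a shape $\sigma$ with $e\le d$ indexed edges, let $f_\sigma(k_1,\dots,k_d)$ be the world at the node with shape $\sigma$ and indices $k_1,\dots,k_e$. If there is no such node, let it be $w$. These functions satisfy $F[H]=T[H]$ for all infinite $H$.

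If $W$ is finite, each sequence $p_{j,k}$ can be taken constant and replaced by one unindexed child. No indices then occur, and every $f_\sigma$ is constant. ∎

### 3.3 The Decision Procedure

Because Theorem 3 holds for *every* infinite $H$, we can apply the method of indiscernibles (Ramsey 1930; Ehrenfeucht and Mostowski 1956).

**Proof of Theorem 1** We may assume that $\varphi$ is an $\mathbf L^+$-formula with $n$ subformulae. Introduce a unary predicate $P_\chi$ for each subformula $\chi$. Replace each atom $\kappa_i(x)\le\kappa_j(y)$ of $\theta$ by a binary atom, written $(x,i)\preceq(y,j)$. Add universal axioms saying that:

- $\le$ is a preorder, and $\preceq$ is a total preorder on the pairs $(x,i)$;
- the $P_\chi$ agree with the letters and respect the Boolean connectives;
- $xSy$ and $P_\chi(y)$ imply $P_{\langle S\rangle\chi}(x)$, for each subformula $\langle S\rangle\chi$.

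Call the result $\theta^*$. Then $\varphi$ is satisfiable in a model of $\theta$ iff $\theta^*$ has a model in which $P_\varphi$ is nonempty and two further conditions hold.

> **(Wit)** Every member of $P_{\langle S\rangle\chi}$ has an $S$-successor in $P_\chi$.
>
> **(Fin)** Every pair $(x,i)$ has only finitely many $\preceq$-equivalence classes below it.

Indeed, (Wit) makes each $P_\chi$ the truth set of $\chi$. Given (Fin), we recover $\kappa_i(x)$ by counting the classes below $(x,i)$.

*Certificates.* Let $d$ be as in Theorem 3, and let $F$ be a set of function symbols within its size bound. A *term* is an expression $f(\bar k)$ with $f\in F$ and $\bar k\in[\mathbb N]^d$. Two tuples of terms are *similar* if an order-preserving bijection between their sets of indices carries one to the other.

Choose $r\ge3$ exceeding all arities and the number of variables of $\theta^*$, and put $m=rd$. A *pattern* interprets all relation symbols, including $=$, on the terms with indices below $m$, giving similar tuples the same truth value. Any $r$ terms involve at most $m$ indices. Hence a pattern extends uniquely to a similarity-invariant structure $\mathcal A$ on all terms.

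A pattern is a *certificate* if it meets the following conditions.

1. The relation $=$ is a congruence, and $\theta^*$ holds.
2. Some term belongs to $P_\varphi$.
3. Every term $f(0,\dots,d-1)$ in $P_{\langle S\rangle\chi}$ has an $S$-successor in $P_\chi$ with indices below $2d$.
4. There are no $i,j$ and terms $g(\bar c)$, $f(\bar a\bar b)$, $f(\bar a\bar b')$ such that
   - all entries of $\bar a$ and $\bar c$ precede those of $\bar b$, which precede those of $\bar b'$;
   - $(f(\bar a\bar b),i)\preceq(g(\bar c),j)$; and
   - $(f(\bar a\bar b),i)$ and $(f(\bar a\bar b'),i)$ are not $\preceq$-equivalent.

Condition 1 transfers between the pattern and $\mathcal A$, because it is expressed by universal sentences with at most $r$ variables. Condition 4 transfers as well, because it involves three terms.

Assume condition 1. Then condition 3 is equivalent to (Wit) in $\mathcal A$. In one direction, the map from $(0,\dots,d-1)$ to any $\bar k$ extends to an order-preserving map on $\{0,\dots,2d-1\}$. In the other, the indices $\ge d$ of a witness can be compressed below $2d$.

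Likewise, condition 4 is equivalent to (Fin) in $\mathcal A$. If it fails, replace $\bar b$ by infinitely many successive blocks of indices. By similarity we obtain infinitely many inequivalent pairs below $(g(\bar c),j)$.

Conversely, take an infinite sequence of inequivalent pairs below some $(g(\bar c),j)$. Pass to a subsequence in which the function symbol and ranking are fixed, and each index position is either constant or tends to infinity. The constant positions form an initial segment $\bar a$, since the tuples are increasing. Two sufficiently late and widely separated members of this subsequence violate condition 4.

*Correctness.* Given a certificate, the quotient $\mathcal A/{=}$ is therefore a model of the required kind.

Conversely, suppose such a model exists. Closing a world $w\in P_\varphi$ under chosen witnesses gives a countable one. Apply Theorem 3 to it and the sets $P_\chi$. Colour each $m$-element set $K\subseteq\mathbb N$ by the atomic facts, including equalities, that hold among the worlds $f(\bar k)$ for $f\in F$ and $\bar k\in[K]^d$. Here indices are named by their positions in $K$, so there are finitely many colours. Ramsey's theorem gives an infinite homogeneous set $H$.

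Similar tuples of at most $r$ terms over $H$ satisfy the same atomic formulae. To see this, pad each index set to size $m$ with larger members of $H$. Identifying $H$ with $\mathbb N$ in increasing order, we obtain a pattern for which $\mathcal A/{=}$ is isomorphic to the substructure $F[H]$. This substructure contains $w$, inherits $\theta^*$ and (Fin), and satisfies (Wit) because it is closed. So the pattern is a certificate.

*Complexity.* A certificate can be guessed and checked in time polynomial in $(|F|m^d)^r$ and the input length. This is exponential in a polynomial of the input length.

For finite models, Theorem 3 gives a closed submodel with $2^{O(n^3)}$ worlds. We guess it and check $\theta^*$, (Wit) and the nonemptiness of $P_\varphi$. Condition (Fin) is automatic.

Finally, satisfiability of relational sentences $\exists x_1\dots x_k\forall\bar y\,\psi$ is NExpTime-hard (Lewis 1980), and coincides with their finite satisfiability. Such a sentence is satisfiable iff $\bigwedge_i\overleftrightarrow\Diamond p_i$ is satisfiable under the postulate $\forall\bar x\bar y\,(\bigwedge_i p_i(x_i)\supset\psi)$, where the relations of $\psi$ are auxiliary. ∎

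Theorem 1 includes the NExpTime bounds of Michaliszyn and Otop. A transitive relation is determined by its reflexive closure $\le$ and a letter $p$ marking its reflexive worlds, and its diamond is $\langle<\rangle A\vee\langle\approx\rangle A\vee(p\wedge A)$.

## 4 Two-Sided Languages

We now prove Theorem 2. Choose $S_1,S_2\in\Lambda$, possibly equal, such that $S_1$ looks up and $S_2$ looks down. Our postulate will include antisymmetry and the absence of four-element chains, so $\approx$ is empty. Write $x\bowtie y$ for "$x<y$ or $x>y$," and put
$$\blacklozenge A=\langle S_1\rangle A\vee\langle S_2\rangle A,\qquad \blacksquare A=\neg\blacklozenge\neg A.$$

### 4.1 Encoding a Grid

It is undecidable whether a finite set of Wang tiles tiles $\mathbb Z^2$, or equivalently $\mathbb N^2$ (Berger 1966). It is also undecidable whether it has a doubly periodic tiling (Gurevich and Koryakov 1972). As in Hemaspaandra (1996), we force a grid by bounding the number of worlds two steps away.

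Let $G$ be $\mathbb Z^2$ or a torus $(\mathbb Z/6k)^2$. The *colour* of a point is its residue in $(\mathbb Z/6)^2$, and its *parity* is that of the sum of its coordinates. Two points are *adjacent* if they differ by a member of $\Delta=\{\pm e_1,\pm e_2\}$.

Use a letter $q_{c,t}$ for each colour $c$ and tile $t$, and put $q_c=\bigvee_t q_{c,t}$ and $q=\bigvee_c q_c$. For $e\in\Delta$, let $N_{c,t,e}$ be the disjunction of the $q_{c+e,t'}$ such that $t'$ may stand next to $t$ in direction $e$.

In each case below we specify a compound operator $D$, an existential formula $\varepsilon(x,y)$ in $\le$ and $=$, and possibly some side conditions. Let $\Gamma$ be the conjunction of the side conditions, the statement that all letters used are mutually exclusive, and the clauses
$$q_{c,t}\supset D\,N_{c,t,e}.$$
We shall verify two properties.

**(a)** If $\Gamma$ holds throughout a partially ordered model, then every $q_{c,t}$-world has, for each $e\in\Delta$, an $\varepsilon$-successor satisfying $N_{c,t,e}$.

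**(b)** A tiling of $G$ yields a partially ordered model containing $G$, with no four-element chain, and finite if $G$ is. The points of $G$ carry their letters $q_{c,t}$, the formula $\Gamma$ holds everywhere, and $\varepsilon$ relates only adjacent points of $G$.

Add to the postulate the statement that no world reaches ten distinct worlds by $\varepsilon$-walks of length two. This is universal, since $\varepsilon$ is existential, and it does not depend on the tiles. It holds in the models of (b).

Conversely, suppose that $\Gamma$ holds throughout a model of the postulate containing a $q$-world. By (a), choose successor functions $s_e$ on the $q$-worlds. For each such $x$, the worlds $s_{e'}s_e x$ have nine different colours and are at most nine in number. So those of the same colour coincide. In particular, $s_{e_1}$ and $s_{e_2}$ commute.

Placing the tile of $s_{e_1}^i s_{e_2}^j x$ at $(i,j)$ now tiles $\mathbb N^2$. In a finite model the powers of both functions are eventually periodic, and we obtain a doubly periodic tiling.

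### 4.2 The Three Cases

**Case 1: neither $S_1$ nor $S_2$ contains $\parallel$.** On distinct worlds, $S_1\cup S_2$ is then $\bowtie$. Take $D=\blacklozenge$, with side conditions $q_c\supset\blacksquare\neg q_{c+2e_1}$. Let $\varepsilon(x,y)$ say that $x\bowtie y$ and that each of $x,y$ is incomparable with some world.

From a $q_c$-world, two applications of the clauses lead to a $q_{c+2e_1}$-world. The side condition makes the two incomparable. This gives (a).

For (b), place each even point of $G$ below its four neighbours, and add a least world $o$ satisfying no letter. Since $o$ is comparable with every world, $\varepsilon$ is adjacency.

**Case 2: both contain $\parallel$.** Now $S_1$ excludes $<$ and $S_2$ excludes $>$. Let $q^1$ and $q^2$ be the disjunctions of the $q_c$ of even and odd colour respectively. Use $D=\langle S_1\rangle$ in the clauses for even colours and $D=\langle S_2\rangle$ in those for odd colours. With new letters $a_1,a_2$, the side conditions are, for $i=1,2$,
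$$q^i\supset\langle S_i\rangle a_i,\qquad (q^i\vee a_i)\supset[S_i]\neg a_{3-i}.$$
Let $\varepsilon(x,y)$ be
$$\bigvee_{i=1,2}\Big(xS_iy\ \wedge\ \exists u\,v\,(\neg\,xS_iu\ \wedge\ x\bowtie u\ \wedge\ u\bowtie v\ \wedge\ v\bowtie y)\Big).$$

For (a), let $x$ satisfy $q^i$ and let $y$ be a witness for one of its clauses. The side conditions provide an $a_{3-i}$-world $u$ and an $a_i$-world $v$. They also exclude $xS_iu$, $vS_iu$ and $yS_{3-i}v$. Each of these pairs consists of distinct worlds, which must therefore be comparable. Hence $\varepsilon(x,y)$.

For (b), form a lower layer from the even points and an $a_1$-world, and an upper layer from the odd points and an $a_2$-world. Each layer is an antichain. Put every lower world below every upper world, except that adjacent points of $G$ are left incomparable. Then $\Gamma$ holds everywhere.

If $\varepsilon(x,y)$ holds in this model, both $u$ and $y$ lie in the layer opposite to $x$. Were $x\bowtie y$, the pairs $(x,y)$ and $(x,u)$ would stand in the same basic relation, whereas only the first is in $S_i$. So $x\parallel y$, and $x,y$ are adjacent.

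**Case 3: exactly one contains $\parallel$.** Reversing the ordering and exchanging $S_1,S_2$ if necessary, assume it is $S_2$. If $S_1$ contains $>$, then $S_1$ also looks down, and Case 1 applies to the pair $S_1,S_1$. If $S_2$ excludes $<$, then Case 2 applies to $S_2,S_2$. So we may assume that, on distinct worlds, $S_1$ is $<$ and $S_2$ is the union of $<$ and $\parallel$.

With new letters $b,b'$ and no side conditions, put
$$DA=\langle S_1\rangle\big(b\wedge\langle S_1\rangle(b'\wedge\langle S_2\rangle A)\big),$$
$$\varepsilon(x,y)=\exists u\,v\,u'\,v'\,(x<u<v\ \wedge\ y<u'<v'\ \wedge\ y\not\le v).$$
Property (a) holds because a clause at $x$ supplies $u$, $v$ and $y$, while a clause at $y$ supplies $u'$ and $v'$.

For (b), make $G$ an antichain. For each ordered adjacent pair $(g,h)$, add a $b$-world $u_{gh}$ and a $b'$-world $v_{gh}$ with $g<u_{gh}<v_{gh}$. Put $v_{gh}$ above every point of $G$ except $h$. Then $\Gamma$ holds everywhere. The only three-element chains are those of the form $g<u_{gh}<v_{gh}$, so $\varepsilon$ is adjacency.

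### 4.3 Enforcing $\Gamma$ from One World

In Case 1 we use a spy point (Blackburn and Seligman 1995). Add the universal postulate that a world comparable with six others is comparable with all others. This holds in the model of (b), where each point of $G$ is comparable with five others. Consider
$$\Gamma\wedge\blacksquare\Gamma\wedge\bigwedge_c\blacklozenge q_c.$$
This formula is true at $o$. Any world satisfying it is comparable with at least 35 others, and hence with all others. So it forces $\Gamma$ to hold everywhere.

In Cases 2 and 3, $S_1\cup S_2$ contains $\parallel$. A partial order without four-element chains is a union of three antichains. A shortest $(S_1\cup S_2)$-path meets each antichain at most twice, so it has length at most five. Thus
$$q\wedge\bigwedge_{k=0}^5\blacksquare^k\Gamma$$
forces $\Gamma$ throughout the submodel generated by $S_1\cup S_2$, which inherits the postulate. This formula is true at every point of $G$ in the model of (b).

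In every case, the formula is satisfiable under the postulate iff the tiles tile the plane, and finitely satisfiable iff they do so periodically. This proves Theorem 2. ∎

## 5 Orderings Defined by Modal Axioms

### 5.1 Hereditary Classes

A class of frames is *hereditary* if it is closed under nonempty substructures. Some important hereditary classes are not first-order definable. One is given by the Limit Assumption, in the form that excludes infinite chains of ever more possible worlds. It is defined by Löb's axiom for $[<]$. The frames of any subframe logic above S4 (Fine 1985) also form a hereditary class.

**Theorem 5** *If the frames validating an $\mathbf L^+$-formula $\alpha$ form a hereditary class, then satisfiability of $\mathbf L^+$-formulae over that class is decidable. In particular, this holds for the frames of every finitely axiomatizable subframe logic above S4.*

**Proof** In Section 3.3, each model of $\varphi$ yielded a certificate whose structure $\mathcal A/{=}$ embeds in that model. By heredity, $\varphi$ is satisfiable in the class iff, for one of its finitely many certificates, the frame of $\mathcal A/{=}$ validates $\alpha$. By heredity again, this frame refutes $\alpha$ iff $\neg\alpha$ is satisfiable on some frame that embeds in it.

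Embeddability in this frame is a postulate. Auxiliary unary predicates assign a symbol $f_x\in F$ to each world $x$, and rankings assign numbers $\kappa_1(x)<\dots<\kappa_d(x)$. We require $x\le y$ and $x=y$ to hold exactly when they hold in $\mathcal A$ of the terms $f_x(\bar\kappa(x))$ and $f_y(\bar\kappa(y))$. This depends only on $f_x$, $f_y$ and comparisons between the rankings, so it can be written down from the certificate. Theorem 1 decides whether $\neg\alpha$ is satisfiable under this postulate. ∎

### 5.2 Dropping Heredity

A logic is *locally tabular* if it has only finitely many inequivalent formulae in any finite set of letters. Every normal extension of S4 of finite depth is locally tabular (Segerberg 1971). Such a logic has the finite model property, and is decidable if finitely axiomatized. Even this does not control the cost of inaccessibility.

**Theorem 6** *There is a finitely axiomatized, locally tabular extension $L$ of S4, in the language of $\Box$ alone, such that validity in the monadic second-order logic of a binary relation reduces to validity of $\{\le,\not\le\}$-formulae over the frames of $L$. In particular, the latter is not recursively enumerable.*

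**Proof** Thomason (1975) gives a monomodal formula $\delta$ such that this second-order validity problem reduces to the following one: given a monomodal $\gamma$, is $\gamma$ valid on every Kripke frame, transitive or not, that validates $\delta$? We reduce from this problem.

Let
$$\tau_k=\bigwedge_{i\le k}\Diamond\Box t_i\ \wedge\ \Box\bigwedge_{i<j\le k}\neg(t_i\wedge t_j),$$
with letters $t_1,\dots,t_k$. We include in $L$ the standard axiom forbidding strict chains of six worlds. We also include $\neg\tau_8$, which then says that no world sees eight maximal clusters.

The *rank* of a world is the number of maximal clusters it sees. If $\tau_7$ holds at $w$, the rank of any $x\ge w$ is the number of $i\le7$ for which $\Diamond\Box t_i$ holds at $x$. So there are formulae $V,N,C,E,Z$ in the letters $t_i$ that define, above $w$, the worlds of ranks $2,3,4,5,6$ respectively. Call the $V$-worlds *vertices* and the $Z$-worlds *records*. Put
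$$\nu A=\Diamond(N\wedge\Diamond(V\wedge A)),\qquad \eta A=\Diamond(E\wedge\Diamond(V\wedge A)),$$
$$\mu A=\Diamond(C\wedge\Box(V\supset\neg A)).$$

For a formula $\gamma$ built with $\neg,\wedge,\Diamond$, take fresh letters $p_\chi$ for its subformulae. Let $\gamma^*$ say that $\Box(V\supset p_\gamma)$ follows from the conjunction of the applicable instances of
$$\Box(V\supset(p_{\neg\chi}\equiv\neg p_\chi)),\qquad \Box(V\supset(p_{\chi\wedge\chi'}\equiv p_\chi\wedge p_{\chi'})),$$
$$\Box(Z\supset(\nu p_{\Diamond\chi}\equiv\eta p_\chi)).$$

The remaining axioms of $L$ say that $\tau_7$ implies each of the following.

1. $\Box(Z\supset(\nu p\equiv\neg\nu\neg p))$
2. $\Diamond(V\wedge p)\supset\Diamond(Z\wedge\nu p)$
3. $\Diamond(V\wedge p)\supset\Box(Z\wedge\mu p\supset\nu p)$
4. $\Diamond(V\wedge p)\wedge\Diamond(Z\wedge\mu p\wedge q)\supset\Box(Z\wedge\mu p\supset q)$
5. $\delta^*$

Inaccessibility is used only in the formula
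$$\pi=\overleftarrow\Box\bot\ \wedge\ \Box\big(Z\supset\Diamond(C\wedge\overleftarrow\Diamond V)\big).$$
We claim that $\gamma$ is valid on all Kripke frames for $\delta$ iff $\tau_7\wedge\pi\supset\gamma^*$ is valid on all frames for $L$.

Suppose $\tau_7\wedge\pi$ holds at $w$ in a model on an $L$-frame. Then $w$ sees every world. Keep the valuation of the $t_i$ fixed, and apply the axioms with $p$ and $q$ ranging over arbitrary sets.

By axiom 1, each record $z$ sees exactly one vertex through $N$-worlds; call it $h(z)$. By axiom 2, $h$ is onto. By $\pi$, some $C$-world above $z$ fails to see some vertex $v$. Axiom 3, with $p=\{v\}$, gives $v=h(z)$. Thus $z$ satisfies $\mu p$ when $p=\{h(z)\}$. Axiom 4, with $q=\{z\}$, now shows that $h$ is injective.

Define a relation on vertices by letting $h(z)\to v$ iff $z\le e\le v$ for some $E$-world $e$. The antecedent of $\gamma^*$ says exactly that the letters $p_\chi$ obey the truth conditions in the Kripke frame $(V,\to)$. Hence $\gamma^*$ holds at $w$ under all valuations of these letters iff $(V,\to)$ validates $\gamma$. (If there are no vertices, $\gamma^*$ holds trivially.) By axiom 5, $(V,\to)$ validates $\delta$. This proves one direction of the claim.

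For the other, let $(V,\to)$ validate $\delta$ and refute $\gamma$. Start with the elements of $V$. For each $v\in V$ add four worlds:

- $n_v$, below $v$;
- $c_v$, below all elements of $V$ except $v$;
- $e_v$, below all $\to$-successors of $v$;
- $z_v$, below $n_v$, $c_v$ and $e_v$.

Add seven maximal worlds. Put $v,n_v,c_v,e_v,z_v$ below the first $2,3,4,5,6$ of them respectively. Finally add a least world $w$, and take the reflexive transitive closure.

The ranks are as intended, chains have at most five worlds, and $\tau_8$ is unsatisfiable. The formula $\tau_7$ can hold only at $w$. When it does, $\pi$ and axioms 1 and 2 hold there by construction. Axioms 3 and 4 hold because, if $p$ meets $V$ and $z_v$ satisfies $\mu p$, then $p\cap V=\{v\}$. Axiom 5 holds because $(V,\to)$ validates $\delta$. So this is an $L$-frame, and it refutes $\tau_7\wedge\pi\supset\gamma^*$. ∎

### 5.3 The Axioms of CO

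Our arguments have been semantic, and the axioms of CO in fact need a small repair. That system consists of the normal bimodal base, T and 4 for $\Box$, and

**S** $\quad A\supset\overleftarrow\Box\Diamond A$

**H** $\quad\overleftrightarrow\Diamond(\Box A\wedge\overleftarrow\Box B)\supset\overleftrightarrow\Box(A\vee B)$.

We take H in its stronger form, with $\overleftrightarrow\Box$ rather than $\overleftarrow\Box$ in the consequent. Now $x\le y$ and $x\not\le z$ imply $y\not\le z$. So every preorder validates

**M** $\quad\overleftarrow\Diamond A\supset\Box\overleftarrow\Diamond A$.

Contrary to Theorem 1 of Boutilier (1992), this valid schema is not derivable. On the set $\{1,2\}$, interpret $\Box$ by the universal relation and $\overleftarrow\Box$ by $\{(1,1)\}$. All the axioms and rules are sound for this structure, but M fails at $1$ for $A=\top$.

Incompleteness in this language was studied by Goranko (1990). The repair below is an application of the known copying method (Gargov, Passy and Tinchev 1987).

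**Proposition 7** *CO with M is complete for total preorders. Omitting S gives a system complete for all preorders.*

**Proof** Let $R,Q$ be the canonical relations for $\Box,\overleftarrow\Box$. Then $R$ is a preorder. Axioms T and H, with $A=B$, make $R\cup Q$ an equivalence relation. Restrict to one equivalence class $W$. Axiom M gives
$$xRy\text{ and }xQz\ \text{ imply }\ yQz.\tag{$*$}$$
It suffices to find a preorder with a bounded morphism onto $W$ that takes $\le$ to $R$ and $\not\le$ to $Q$.

Without S, use $W\times\{0,1,2\}$ with the first projection. Put $(x,i)\le(y,j)$ if the pairs are equal, or $xQy$ fails, or $j=0$ and $xRy$. Each alternative implies $xRy$, and transitivity follows from $(*)$. If $(x,i)\not\le(y,j)$, then $xQy$. An $R$-successor $y$ of $x$ lifts to $(y,0)$. A $Q$-successor lifts to $(y,j)$ with $j\notin\{0,i\}$.

With S, $xQy$ implies $yRx$, so $R$ is total. Use the pairs $(x,i)\in W\times\mathbb N$ such that $i=0$ or $xQx$. Put $(x,i)\le(y,j)$ if $xRy$ and either $yRx$ fails or $i\ge j$. This is a total preorder.

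If $(x,i)\not\le(y,j)$, then either $xRy$ fails, or both $yRx$ and $yQy$ hold. In either case $xQy$, using $(*)$ in the second. An $R$-successor $y$ of $x$ lifts to $(y,0)$. So does a $Q$-successor for which $xRy$ fails. Any other $Q$-successor satisfies $yRx$ and, by $(*)$, $yQy$; it lifts to $(y,i+1)$. ∎

## 6 Concluding Remarks

Connectedness can be replaced by any finite list of universal postulates without losing the decidability of Boutilier's language. Inferences involving comparative possibility, belief, only knowing and conditionals, expressed in that language and nested freely, can then be decided by one procedure. Among the modalities considered here, the limit is exact: once a language separates incomparable worlds from the more possible ones, it cannot also separate them from the less possible ones and retain this guarantee.

Our lower bound in Theorem 1 treats the postulate as part of the input, and we have not classified the complexity for individual postulates. Nor does Theorem 5 come with a matching lower bound. It also remains to determine which postulates admit a finite axiomatization in the style of Proposition 7.
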